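# Sharp Compactness Conditions for Inexact DC Algorithms in Hilbert Spaces with Quadratic-Polyhedral Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for the inexact adaptive DC algorithm (I-ADCA) in a Hilbert space $\mathcal H$ are known under a Polyak–Łojasiewicz property together with precompactness of the iterates. The latter is meant to be verified by a bound in a Banach space $X$ compactly embedded in $\mathcal H$. We determine for which $X$ such a bound yields convergence by itself, when the objective is a possibly indefinite quadratic function plus a difference of polyhedral convex functions. The DC steps of all $X$-bounded runs on all such problems are summable if and only if the Kolmogorov widths of the embedding are summable. For runs whose extrapolation is cumulatively dominated by the DC steps, convergence is guaranteed if and only if a localized version of this condition holds. If $X$ is a Hilbert space, both conditions mean that the embedding is nuclear; for $H^s(\Omega)\subset L^2(\Omega)$ with $\Omega\subset\mathbb R^n$ this means $s>n$. Below this threshold, I-ADCA can fail to converge even weakly on a convex quadratic function, without extrapolation and with an arbitrarily small relative tolerance.

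**Keywords.** inexact DC algorithm, Kolmogorov widths, nuclear embeddings, finite length, quadratic programming in Hilbert spaces

**Mathematics Subject Classification (2020).** 41A46, 49M37, 65K10, 90C20, 90C26

## 1 Introduction

The *difference-of-convex algorithm* (DCA) of Pham Dinh and Le Thi [15] minimizes $f=g-h$ by solving a sequence of convex problems in which $h$ is linearized. When the unknown is a function, these problems can rarely be solved exactly. Khanh, Khoa, Mordukhovich, Tran, and Vo [10] have therefore proposed an *inexact adaptive* version, I-ADCA, in a Hilbert space $\mathcal H$. Its accepted iterates satisfy
$$
f(w^k)\le f(u^k),\qquad v^k\in\partial_{\varepsilon_k}h(w^k)\cap\partial_{\varepsilon_k}g(u^{k+1}),\qquad 0<\varepsilon_k\le\frac{\sigma_g+\sigma_h}{32}\,r_k^2. \tag{1.1}
$$
Here $w^k$ is an extrapolated point, $r_k:=\|u^{k+1}-w^k\|$ is the length of the *DC step*, and $\sigma_g,\sigma_h$ are the moduli of strong convexity.

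It is shown in [10, Lemma 3.4 and Theorem 3.5] that $\sum r_k^2<\infty$ and that strong cluster points of bounded runs are critical. The rates for the objective values in [10, Theorem 4.4] require a Polyak–Łojasiewicz property, one smooth component, and precompactness of $\{u^k\}$. To verify the last assumption, [10, Remark 4.5] suggests bounding the iterates in a Banach space $X$ compactly embedded in $\mathcal H$, such as $H^1$ or $BV$ inside $L^2$.

In infinite dimensions the Polyak–Łojasiewicz assumption is restrictive already for quadratic problems. In $\mathbb R^n$ it holds automatically for quadratic programs with polyhedral data [12, 13], and it yields finite length of descent sequences [1]. In a Hilbert space, a quadratic form satisfies a Łojasiewicz inequality only if its Hessian has closed range [9], which excludes every compact Hessian of infinite rank. Since a bound in $X$ is called for anyway, we ask *how compact the embedding must be for this bound alone to force convergence*.

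We answer this question for quadratic-polyhedral problems, defined by assumption (Q) below. Both components may be nonsmooth, and no spectral condition is imposed on the Hessian. Let $d_j$ denote the Kolmogorov widths in $\mathcal H$ of the unit ball of $X$.

Our first result, Theorem 4.4, allows every choice of $w^k$ in (1.1). It states that $\sum r_k^2<\infty$ improves to $\sum r_k<\infty$, for all such problems and all $X$-bounded runs, *exactly when* $\sum d_j<\infty$.

Convergence of the iterates needs some restriction on $w^k$, which could otherwise jump along level sets. Under such a restriction, covering momentum coefficients bounded away from one, Theorem 5.2 shows that convergence is guaranteed *exactly when* a localized width condition holds.

For Hilbert spaces $X$ the two conditions coincide, and Theorem 6.2 shows that below the threshold *inexactness alone* can destroy convergence. In particular, bounds in $H^1$ or $BV$ do not guarantee even weak convergence in any space dimension, and decreasing the constant $1/32$ does not help. This contradicts no theorem of [10], since those concern cluster points and values.

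It is known that a constant relative error can make an uncorrected proximal method diverge; see [17] for monotone operators and [7] for convex minimization. The new issue here is the exact amount of regularity that prevents divergence. The closest use of widths that we know is by Lerario, Rizzi, and Tiberio [11], who obtain Sard theorems for polynomial maps on sets with exponentially decaying widths. Those results concern critical values rather than descent sequences.

Several of our tools have precedents. Measuring length through values at points of small slope is the talweg idea of [4]. Restricting subgradients to faces follows [3]. Greedy selection and determinants of triangular matrices are used in the theory of reduced bases [2, 5]. Widely separated eigenvalues produce long exact gradient paths in [8].

Section 2 fixes the setting. Section 3 reduces the study of a run to estimates for quadratic forms. Sections 4 and 5 prove the two characterizations. Section 6 treats Hilbert and Sobolev spaces, gives an elliptic control example, and shows that infinitely many constraints cannot be allowed. Section 7 lists open questions.

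## 2 Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space with norm $\|\cdot\|$ and closed unit ball $\mathbb B$, and $X$ is a Banach space compactly embedded in $\mathcal H$, with closed unit ball $K$. We write $P_V$ for the projection onto a closed affine subspace $V$. For a convex function $\varphi$, the inclusion $v\in\partial_\varepsilon\varphi(u)$ means that $u$ minimizes $\varphi-\langle v,\cdot\rangle$ up to $\varepsilon$. A point $u$ is *critical* if $\partial g(u)\cap\partial h(u)\neq\emptyset$.

A *quadratic function* has the form $\frac12\langle Au,u\rangle+\langle b,u\rangle+c$, where the *Hessian* $A$ is bounded and self-adjoint. A *polyhedral function* is the maximum of finitely many continuous affine functions plus the indicator of a nonempty set given by finitely many continuous affine inequalities. Our class of problems is the following.

**(Q)** $g=g_0+\psi_1$ and $h=h_0+\psi_2$, where $g_0,h_0\colon\mathcal H\to\mathbb R$ are convex with gradients Lipschitz on bounded sets, $g_0-h_0$ is quadratic, $\psi_1,\psi_2$ are polyhedral, $\psi_2$ is finite-valued, and $0<\sigma:=\sigma_g+\sigma_h<\infty$.

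A *run* is an infinite sequence satisfying (1.1) with $u^0\in\operatorname{dom}f$ and $1\ge\varepsilon_0\ge\varepsilon_1\ge\cdots$. These are the sequences accepted by [10, Algorithm 2]. A run is *$X$-bounded* if $\sup_k\|u^k\|_X<\infty$.

Testing both inclusions in (1.1) at the midpoint of $w^k$ and $u^{k+1}$ gives the descent estimate of [10, Lemma 3.4]:
$$
f(u^k)-f(u^{k+1})\ge\frac\sigma4r_k^2-4\varepsilon_k\ge\frac\sigma8r_k^2. \tag{2.1}
$$
Under (Q), $f$ is bounded below on bounded sets. Hence $0<r_k\to0$ for every bounded run.

The *Kolmogorov widths* of $K$ are
$$
d_j:=\inf_{\dim V\le j}\ \sup_{x\in K}\operatorname{dist}(x;V),\qquad j\ge0,
$$
where $V$ ranges over linear subspaces of $\mathcal H$; see [16]. They decrease to zero. For $S\subset K$, let $\mathcal N(S,\epsilon)$ be the least dimension of a linear subspace $V$ with $\operatorname{dist}(x;V)\le\epsilon$ for all $x\in S$. We consider two conditions on the embedding.

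**(W1)** $\displaystyle\sum_{j\ge0}d_j<\infty$.

**(W2)** $\displaystyle\sum_{i\ge0}2^{-i}\,\mathcal N\big(K\cap2^{-i}\mathbb B,\ c\,2^{-i}\big)<\infty$ for every $c>0$.

Since $\#\{j\mid d_j>\epsilon\}\le\mathcal N(K,\epsilon)\le\#\{j\mid d_j\ge\epsilon\}$, exchanging the order of summation shows that, for each $c>0$,
$$
\text{(W1)}\iff\sum_{i\ge0}2^{-i}\,\mathcal N(K,c\,2^{-i})<\infty. \tag{2.2}
$$
Thus (W2) is a localized form of (W1) and follows from it.

## 3 Reduction to Quadratic Forms

We first show that every iterate is almost stationary for one of finitely many quadratic functions.

**Lemma 3.1.** *Let (Q) hold, and consider a run bounded in $\mathcal H$. There are a finite family $\mathcal Q$ of quadratic functions, a constant $C>0$, and, for each $k$, some $q_k\in\mathcal Q$ and $F_k\in[f(u^{k+1}),f(u^k)]$ such that*
$$
\|\nabla q_k(u^{k+1})\|\le Cr_k,\qquad |q_k(u^{k+1})-F_k|\le Cr_k^2. \tag{3.1}
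$$

**Proof.** Let $\psi$ be polyhedral and $x\in\operatorname{dom}\psi$. Let $M$ be the affine subspace on which the affine pieces active at $x$ coincide and the constraints active at $x$ hold with equality. If $\ell$ is an active piece, then $\psi=\ell$ on a neighborhood of $x$ in $M$. Call $(M,\ell)$ the face of $\psi$ at $x$. There are finitely many faces.

Fix $k$ and put $G:=g-\langle v^k,\cdot\rangle$ and $H:=h-\langle v^k,\cdot\rangle$. All $O$-terms below are uniform in $k$. Let $x$ minimize $G+\frac12\|\cdot-u^{k+1}\|^2$, and let $y$ minimize $H+\frac12\|\cdot-w^k\|^2$. Since $G(u^{k+1})\le\inf G+\varepsilon_k$ and $H(w^k)\le\inf H+\varepsilon_k$, we get
$$
\|x-u^{k+1}\|+\|y-w^k\|=O(r_k),\qquad G(x)=\inf G+O(r_k^2),\qquad H(y)=\inf H+O(r_k^2).
$$

Let $(M_1,\ell_1)$ and $(M_2,\ell_2)$ be the faces of $\psi_1$ at $x$ and of $\psi_2$ at $y$. Write $M:=M_1\cap M_2=\{u\mid Su=b\}$, where $S$ is the finite-rank operator collecting the defining equations. Then $\|Su^{k+1}-b\|=O(r_k)$.

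For all large $k$, this pair of faces is one that occurs infinitely often. Since $r_k\to0$ and $S$ has closed range, $M$ is then nonempty, and $z:=P_Mu^{k+1}$ satisfies $\|z-u^{k+1}\|=O(r_k)$.

Put $G_1:=g_0+\ell_1-\langle v^k,\cdot\rangle$. This function agrees with $G$ near $x$ in $M_1$, so $\nabla G_1(x)+x-u^{k+1}$ is orthogonal to $M_1-M_1$. By the Lipschitz continuity of $\nabla g_0$,
$$
G_1(z)=\inf G+O(r_k^2),\qquad \|P_{M-M}\nabla G_1(z)\|=O(r_k).
$$
The same estimates hold for $H_1:=h_0+\ell_2-\langle v^k,\cdot\rangle$, with $\inf H$ in place of $\inf G$. The quadratic function
$$
q_k:=(G_1-H_1)\circ P_M=(g_0-h_0+\ell_1-\ell_2)\circ P_M
$$
depends only on the two faces. It satisfies $\|\nabla q_k(u^{k+1})\|=O(r_k)$ and $q_k(u^{k+1})=\inf G-\inf H+O(r_k^2)$. Since $f=G-H$, we also have
$$
f(u^{k+1})-\varepsilon_k\le\inf G-\inf H\le f(w^k)+\varepsilon_k\le f(u^k)+\varepsilon_k.
$$
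Thus (3.1) holds when $F_k$ is the point of $[f(u^{k+1}),f(u^k)]$ nearest to $q_k(u^{k+1})$. For the finitely many remaining $k$, take $q_k\equiv F_k:=f(u^{k+1})$. $\square$

Next we cut the run into stages. For $j\ge0$, let $k_j$ be the first index with $r_{k_j}\le2^{-j}$, and put
$$
z_j:=u^{k_j+1},\qquad \rho_j:=2^j\big(F_{k_j}-F_{k_{j+1}}\big).
$$
The sequence $\{k_j\}$ is nondecreasing and tends to infinity. Since $\{F_k\}$ is nonincreasing, $\rho_j\ge0$. We call $q_{k_j}$ the *label* of $j$.

**Lemma 3.2.** *In the setting of Lemma 3.1, the following assertions hold.*

**(i)** *For every $j$ we have $\sum_{k_j<k\le k_{j+1}}r_k\le\frac{16}{\sigma}\rho_j+2^{-j}$.*

**(ii)** *If $j<j'$ have the same label, with Hessian $A$, and $x:=z_j-z_{j'}$, then*
$$
\|Ax\|\le2C2^{-j},\qquad \rho_j\le2^{j-1}\langle Ax,x\rangle+C2^{j-j'}\|x\|+2C2^{-j}. \tag{3.2}
$$

**(iii)** *The sequence $\{\rho_j\}$ is bounded.*

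**Proof.** By (2.1) and the location of the numbers $F_k$,
$$
\sum_{k_j<k<k_{j+1}}r_k^2\le\frac8\sigma\,2^{-j}\rho_j. \tag{3.3}
$$
Each $r_k$ in this sum exceeds $2^{-j-1}$, while $r_{k_{j+1}}\le2^{-j-1}$. This gives (i).

To verify (ii), let $q$ be the common label. The first estimate follows from $Ax=\nabla q(z_j)-\nabla q(z_{j'})$ and (3.1). The second follows from (3.1) and
$$
2^{-j}\rho_j\le F_{k_j}-F_{k_{j'}}\le q(z_j)-q(z_{j'})+2C4^{-j}
=\tfrac12\langle Ax,x\rangle+\langle\nabla q(z_{j'}),x\rangle+2C4^{-j}.
$$
All but finitely many $j$ share their label with a later index, so (3.2) and the boundedness of the run yield (iii). $\square$

## 4 Summability of Steps and Kolmogorov Widths

The main result of this section rests on three lemmas. The first controls the quadratic term in (3.2), and the other two produce counterexamples.

**Lemma 4.1.** *Assume (W1). Let $A$ be bounded and self-adjoint, and let $\{x_j\}_{j\in J}$, $J\subset\mathbb N$, be bounded in $X$ with $\|Ax_j\|=O(2^{-j})$. Then*
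$$
\sum_{j\in J}2^j\max\{\langle Ax_j,x_j\rangle,0\}<\infty.
$$

**Proof.** After scaling and discarding indices, suppose that $x_j\in K$, $\|Ax_j\|\le2^{-j}$, and $\langle Ax_j,x_j\rangle>0$. Below, $\lesssim$ hides absolute constants.

For $l\in\mathbb Z$, let $E_l$ be the spectral projection of $A$ for $(2^{-l-1},2^{-l}]$. Choose $i=i(j)$ maximizing $2^{-l/4}\|E_lx_j\|$ over $l$, and put $b_j:=\|E_ix_j\|>0$. Then
$$
\|E_lx_j\|\le\min\big\{2^{(l-i)/4}b_j,\ 2^{l+1-j}\big\}\quad\text{for all }l. \tag{4.1}
$$
Splitting the sum where the two geometric sequences cross, we obtain
$$
2^j\langle Ax_j,x_j\rangle\le\sum_l2^{j-l}\|E_lx_j\|^2\le\sum_l\min\big\{2^{j-(l+i)/2}b_j^2,\ 2^{l+2-j}\big\}\lesssim2^{(j-i)/3}b_j^{4/3}.
$$

By (4.1), $b_j\le2^{i+1-j}$. So for each value $i$ that occurs, $\beta_i:=\max\{b_j\mid i(j)=i\}$ is attained. Denote by $y_i$ a vector $x_j$ attaining it. The same splitting gives
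$$
\sum_{j:\,i(j)=i}2^{(j-i)/3}b_j^{4/3}\le\sum_{t\in\mathbb Z}\min\big\{2^{t/3}\beta_i^{4/3},\ 2^{4/3-t}\big\}\lesssim\beta_i.
$$
It remains to show that $\sum\beta_i<\infty$, and we may restrict $i$ to one residue class modulo $12$.

The vectors $e_i:=E_iy_i/\beta_i$ are orthonormal. By (4.1),
$$
\langle y_i,e_i\rangle=\beta_i,\qquad|\langle y_i,e_l\rangle|\le2^{(l-i)/4}\beta_i\quad\text{for }l<i.
$$
Take any $N$ indices from the class, and let $\beta$ be the least of the corresponding $\beta_i$. Form the $N\times N$ matrix $T$ with entries $T_{li}:=\langle(\beta/\beta_i)y_i,e_l\rangle$.

The strictly upper triangular part $R$ of $T$ has norm at most $\beta\sum_{t\ge1}8^{-t}\le\beta/4$, and $\det(T-R)=\beta^N$. Write $s_1\ge s_2\ge\cdots$ for singular values. The arithmetic-geometric mean inequality gives
$$
\sqrt\beta\le\frac1N\sum_{m=1}^N\sqrt{s_m(T-R)}\le\frac1N\sum_{m=1}^N\sqrt{s_m(T)}+\frac{\sqrt\beta}2. \tag{4.2}
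$$

The columns of $T$ are images of points of $K$ under one linear contraction. By the Eckart–Young theorem, $\sum_{l>t}s_l(T)^2\le Nd_t^2$ for every $t$. Taking $t=\lfloor m/2\rfloor$ yields $s_m(T)\le\sqrt{2N/m}\,d_{\lfloor m/2\rfloor}$. Inserting this into (4.2) and using the Cauchy–Schwarz inequality, we get
$$
\beta\lesssim\Big(\frac1N\sum_{m\le N}\Big(\frac Nm\Big)^{3/4}\Big)\Big(\frac1N\sum_{m\le N}\Big(\frac mN\Big)^{1/4}d_{\lfloor m/2\rfloor}\Big)\lesssim N^{-5/4}\sum_{m\le N}m^{1/4}d_{\lfloor m/2\rfloor}.
$$
This bounds the $N$th largest member of any finite subfamily of $\{\beta_i\}$. Since $\sum_{N\ge m}N^{-5/4}\lesssim m^{-1/4}$, summation over $N$ gives $\sum\beta_i\lesssim\sum d_j<\infty$. $\square$

A *triangular system* consists of an orthonormal sequence $\{e_j\}_{j\ge0}$ with $e_0\in X$ and vectors $\{x_j\}_{j\ge1}\subset K$ such that
$$
a_j:=\langle x_j,e_j\rangle>0,\qquad\langle x_j,e_l\rangle=0\quad\text{for }0\le l<j.
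$$

**Lemma 4.2.** *Let $c>0$ and $K_i\subset K$ satisfy $\sum_{i\ge0}2^{-i}\mathcal N(K_i,c2^{-i})=\infty$. Then there is a triangular system with $\sum a_j=\infty$. If $K_i\subset2^{-i}\mathbb B$ for all $i$, it can be chosen so that $a_j\ge c\|x_j\|$ for all $j$.*

**Proof.** Start with any $e_0\in X$ with $\|e_0\|=1$, and add finite blocks as follows. Let $F\subset X$ be the finite-dimensional span of all vectors constructed so far. The operator $I-P_F$ is bounded on $X$; let $R>0$ bound its norm.

For $i=0,1,\dots$ in turn, pick points of $K_i$ for as long as one can be found at distance greater than $c2^{-i}$ from the span of $F$ and all previous picks. The number $m_i$ of picks from $K_i$ is finite because $K$ is precompact, and
$$
\mathcal N(K_i,c2^{-i})\le\dim F+m_0+\dots+m_i.
$$
Hence $\sum2^{-i}m_i=\infty$. Stop as soon as the partial sum of $c\sum2^{-i}m_i$ reaches $R$.

Replace each pick $x$ by $(x-P_Fx)/R\in K$. Apply the Gram–Schmidt process in the order of picking, and append the resulting pairs $(x_j,e_j)$ to the system in *reverse* order.

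All new vectors lie in $X\cap F^\perp$, and the reversal gives the required orthogonality within the block. A pick $x\in K_i$ yields $a_j>c2^{-i}/R$ and $\|x_j\|\le\|x\|/R$. Thus each block adds at least $1$ to $\sum a_j$, and the last assertion follows as well. $\square$

The following restriction on extrapolation will be discussed in Section 5.

**(E)** There is $\tau\ge0$ such that $\sum_{i\le k}\|w^i-u^i\|\le\tau\big(1+\sum_{i\le k}r_i\big)$ for all $k$.

**Lemma 4.3.** *Suppose that there is a triangular system with $\sum a_j=\infty$. Then there are a nonnegative quadratic form $f$ and an $X$-bounded run for $h=\frac12\|\cdot\|^2$, $g=f+h$, which satisfies $\sum r_k=\infty$ and does not converge weakly. If $a_j\ge c\|x_j\|$ for some $c>0$ and all $j$, this run satisfies (E).*

**Proof.** Choose increasing positive integers $N_j$ so that $\lambda_j:=1/N_j$ satisfy $\lambda_{j+1}\|x_{j+1}\|^2\le\lambda_ja_j^2/9$. Put
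$$
Au:=\sum_{j\ge1}\lambda_j\langle u,e_j\rangle e_j,\qquad f(u):=\tfrac12\langle Au,u\rangle.
$$
Then $\frac12\lambda_ja_j^2\le f(x_j)\le\frac12\lambda_j\|x_j\|^2$, and so $f(x_{j+1})\le f(x_j)/9$.

Define $\xi_1:=0$ and $\xi_{j+1}:=\xi_j\pm a_j$, using the plus sign until the sequence reaches $[1,\infty)$, then the minus sign until it reaches $(-\infty,0]$, and so on. This sequence is bounded and divergent. Let $u^0:=x_1$, and let $u^1,u^2,\dots$ list, phase after phase for $j=1,2,\dots$, the points
$$
\xi_je_0+(1+\lambda_j)^{-i}x_j,\qquad i=1,\dots,N_j.
$$
They are bounded in $X$, and $\langle u^k,e_0\rangle$ diverges.

Set $w^k:=v^k:=(I+A)u^{k+1}$, so that $v^k=\nabla h(w^k)=\nabla g(u^{k+1})$. If $u^{k+1}$ is the $i$th point of phase $j$, then
$$
r_k=\|Au^{k+1}\|\ge\lambda_ja_j(1+\lambda_j)^{-i},\qquad f(w^k)\le(1+\lambda_j)^{2-2i}f(x_j). \tag{4.3}
$$
The last expression equals $f(u^k)$ if $i\ge2$ or $j=1$. Otherwise it is at most $f(x_{j-1})/9\le f(u^k)$, because $(1+1/N)^N<3$. Thus (1.1) holds with any sufficiently small nonincreasing tolerances. By (4.3), phase $j$ contributes at least $a_j\big(1-(1+\lambda_j)^{-N_j}\big)\ge a_j/2$ to $\sum r_k$.

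Suppose finally that $a_j\ge c\|x_j\|$. Within a phase, $\|u^{k+1}-u^k\|\le r_k/c$. The move into phase $j\ge2$ has length at most $2\|x_{j-1}\|+\|x_j\|$. Such moves up to phase $j$ have total length at most
$$
\frac3c\sum_{l<j}a_l+\sup_l\|x_l\|,
$$
and $\sum_{l<j}a_l$ is at most twice the sum of the preceding DC steps. Since $\|w^k-u^k\|\le\|u^{k+1}-u^k\|+r_k$, condition (E) follows. $\square$

We can now characterize summability of the DC steps with no restriction on $w^k$.

**Theorem 4.4.** *The following assertions are equivalent.*

**(i)** *The embedding satisfies (W1).*

**(ii)** *For every problem satisfying (Q), every $X$-bounded run satisfies $\sum_k\|u^{k+1}-w^k\|<\infty$.*

**Proof.** Assume (i). For each large $j$, choose $j'\ge2j$ with the same label, and put $x_j:=z_j-z_{j'}$. These vectors are bounded in $X$. If $A$ is the Hessian of the label, (3.2) gives
$$
\|Ax_j\|=O(2^{-j}),\qquad\rho_j\le2^{j-1}\langle Ax_j,x_j\rangle+O(2^{-j}).
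$$
Applying Lemma 4.1 to each of the finitely many labels, we get $\sum\rho_j<\infty$. Lemma 3.2(i) then yields (ii).

If (i) fails, then by (2.2) we may apply Lemma 4.2 with $K_i=K$. Lemma 4.3 shows that (ii) fails. $\square$

**Remark 4.5.** The embedding matters only for the exponent $p=1$ in $\sum r_k^p$.

For $1<p\le2$, estimate (3.3) and Lemma 3.2(iii) give $\sum_{k_j<k\le k_{j+1}}r_k^p=O(2^{-j(p-1)})$. So under (Q), boundedness in $\mathcal H$ already implies $\sum r_k^p<\infty$ for all $p>1$.

For $0<p<1$, no infinite-dimensional $X$ suffices. Use the construction of Lemma 4.3 with orthonormal $e_j\in X$, $x_j=e_j/\|e_j\|_X$, and $\xi_j=0$. By (4.3), phase $j$ contributes at least $N_j^{1-p}(a_j/3)^p$, and $N_j$ can be taken so large that this exceeds $1$.

## 5 Global Convergence and Local Widths

We turn to convergence of the iterates under (E). This condition holds when $w^k=u^k$. It also holds for line searches $w^k=u^k+t_k(u^k-w^{k-1})$ with bounded $t_k$. Finally, it holds whenever
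$$
\|w^k-u^k\|\le\tau_0\|u^k-u^{k-1}\|\quad\text{with }\tau_0<1,
$$
as one sees by summing $\|w^k-u^k\|\le\tau_0(r_{k-1}+\|w^{k-1}-u^{k-1}\|)$. This covers heavy-ball momentum and Nesterov's extrapolation restarted at bounded intervals.

Under (E), it will suffice to consider vectors $x_j$ whose length is comparable to $\rho_j$. For these we have a local counterpart of Lemma 4.1.

**Lemma 5.1.** *Assume (W2). Let $A$ be bounded and self-adjoint, let $c>0$, and let $\{x_j\}_{j\in J}$, $J\subset\mathbb N$, be bounded in $X$ with*
$$
\|Ax_j\|\le2^{-j},\qquad\langle Ax_j,x_j\rangle\ge c\,2^{-j}\|x_j\|.
$$
*Then $\sum_{j\in J}\|x_j\|<\infty$.*

**Proof.** Scaling the vectors down and decreasing $c$, we may suppose that $0\ne x_j\in K\cap\mathbb B$ and $c\le1$. Put $y_j:=x_j/\|x_j\|$ and $\lambda_j:=2^{-j}/\|x_j\|$. Then $\|Ay_j\|\le\lambda_j$ and $\langle Ay_j,y_j\rangle\ge c\lambda_j$.

Let $E_j$ be the spectral projection of $A$ for $[c\lambda_j/4,\,4\lambda_j/c]$. The spectrum below this interval contributes at most $c\lambda_j/4$ to $\langle Ay_j,y_j\rangle$. The spectrum above it contributes at most $\frac c{4\lambda_j}\|Ay_j\|^2\le c\lambda_j/4$. Hence
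$$
c\lambda_j/2\le\langle Ay_j,E_jy_j\rangle\le\lambda_j\|E_jy_j\|.
$$
The unit vector $e_j:=E_jy_j/\|E_jy_j\|$ therefore satisfies $\langle y_j,e_j\rangle\ge c/2$.

Let $J_i:=\{j\in J\mid2^{-i-1}<\|x_j\|\le2^{-i}\}$, and fix an integer $t$ with $2^{t-1}>16/c^2$. For $j\in J_i$ we have $2^{i-j}\le\lambda_j<2^{i-j+1}$. So distinct indices of $J_i$ that are congruent modulo $t$ have disjoint spectral intervals. Thus $\{e_j\}_{j\in J_i}$ splits into $t$ orthonormal families.

Choose a subspace $V$ of dimension $n_i:=\mathcal N(K\cap2^{-i}\mathbb B,\,c2^{-i}/8)$ as in the definition of $\mathcal N$. For $j\in J_i$ we have $\operatorname{dist}(y_j;V)\le c/4$, and so $\|P_Ve_j\|\ge\langle P_Vy_j,e_j\rangle\ge c/4$. By Bessel's inequality,
$$
\frac{c^2}{16}\,\#J_i\le\sum_{j\in J_i}\|P_Ve_j\|^2\le t\,n_i.
$$
Consequently $\sum_j\|x_j\|\le16tc^{-2}\sum_i2^{-i}n_i<\infty$. $\square$

**Theorem 5.2.** *The following assertions are equivalent.*

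**(i)** *The embedding satisfies (W2).*

**(ii)** *For every problem satisfying (Q), every $X$-bounded run with (E) satisfies $\sum_k\|u^{k+1}-u^k\|<\infty$ and converges strongly to a critical point.*

**(iii)** *For every nonnegative quadratic form $f$, with $h=\frac12\|\cdot\|^2$ and $g=f+h$, every $X$-bounded run with (E) converges weakly.*

**Proof.** Clearly (ii) implies (iii). If (i) fails, then Lemma 4.2 with $K_i=K\cap2^{-i}\mathbb B$ and Lemma 4.3 show that (iii) fails. It remains to derive (ii) from (i).

Put $S_n:=\sum_{j<n}\rho_j$. By (E) and Lemma 3.2(i), there is $C_1>0$ with
$$
\sum_{k\le k_n}\|u^{k+1}-u^k\|\le C_1(1+S_n)\quad\text{for all }n. \tag{5.1}
$$
Suppose that $S_n\to\infty$. Let $m:=\#\mathcal Q$, and fix an integer $p$ so large that $L:=2mpC_1$ satisfies $CL2^{-p}\le1/4$.

Color each $j$ by its label and its residue modulo $p$, so that there are at most $mp$ colors. Let $j'\ge j+p$ be the next index of the same color, when it exists, and put $x_j:=z_j-z_{j'}$. Call $j$ *good* if $j'$ exists and $\|x_j\|\le L\rho_j$.

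We claim that $\sum\rho_j$ diverges over the good indices. For indices of one color, the intervals $(k_j,k_{j'}]$ are disjoint. Hence (5.1) gives
$$
\sum_{j:\,j'\le n}\|x_j\|\le mpC_1(1+S_n)=\frac L2(1+S_n).
$$
So the indices with $j'\le n$ that are not good contribute at most $(1+S_n)/2$ to $S_n$. At most $mp$ indices $j<n$ have no successor $j'\le n$, and their contribution is bounded by Lemma 3.2(iii). This proves the claim.

Discard the good indices with $\rho_j<8C2^{-j}$, whose contribution is finite. Among the remaining ones there is a set $J$ with a common label, of Hessian $A$, such that $\sum_{j\in J}\rho_j=\infty$. For $j\in J$, each of the last two terms in (3.2) is at most $\rho_j/4$. Therefore
$$
\|Ax_j\|\le2C2^{-j},\qquad\langle Ax_j,x_j\rangle\ge2^{-j}\rho_j\ge2^{-j}\|x_j\|/L. \tag{5.2}
$$
Lemma 5.1 applied to $A/(2C)$ gives $\sum_{j\in J}\|x_j\|<\infty$. But (5.2) also gives $\rho_j\le2C\|x_j\|$, a contradiction.

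Thus $\{S_n\}$ is bounded. By (5.1) the run has finite length, so $u^k$ and $w^k$ converge to some $\bar u$. Criticality follows as in [10, Theorem 3.5]. Namely, $\{v^k\}$ is bounded because $h$ is bounded on bounded sets. Since $\varepsilon_k\to0$, lower semicontinuity shows that each of its weak cluster points belongs to $\partial g(\bar u)\cap\partial h(\bar u)$. $\square$

## 6 Divergence without Extrapolation and Sobolev Spaces

The run in Lemma 4.3 exploits the freedom in $w^k$. We now show that, when $X$ is a Hilbert space, the errors allowed by (1.1) are enough.

The mechanism is as follows. Emptying $M$ eigendirections of amplitude $a$ one after another requires a path of length about $Ma$. Filling the next $M$ directions simultaneously requires a displacement of only $\sqrt M\,a$. A relative error of order $M^{-1/2}$ can thus keep the motion going, while only about $2M$ directions are occupied at any time.

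**Lemma 6.1.** *Let $f(u)=\frac12\langle Au,u\rangle$ with $A\ge0$, and let $g=\frac\mu2\|\cdot\|^2$ and $h=g-f$, where $\mu\ge8\|A\|$. Suppose that $\{e_j\}_{j\ge0}\subset X$ is orthonormal in $\mathcal H$, that $Ae_0=0$, and that for $j\ge1$*
$$
Ae_j=\lambda_je_j,\qquad0<\lambda_{j+1}\le\lambda_j/2,\qquad b_j\|e_j\|_X\le1,
$$
*where $\{b_j\}$ is positive, nonincreasing, and not summable. Then for every $\kappa\in(0,1/32]$ there is an $X$-bounded run with*
$$
w^k=u^k,\qquad v^k=\nabla h(u^k),\qquad\varepsilon_k\le\kappa\,\sigma_g\,r_k^2
$$
*that does not converge weakly.*

**Proof.** Dividing $g,h,v^k,\varepsilon_k$ by $\mu$, we may take $\mu=1$. We may also ignore the requirement $\varepsilon_0\le1$, since multiplying $u^k,v^k$ by a small $t>0$ and $\varepsilon_k$ by $t^2$ restores it.

Fix an integer $M\ge256/\kappa$. For $m\ge1$ put
$$
I_m:=\{(m-1)M+1,\dots,mM\},\qquad a_m:=b_{mM},\qquad y_m:=\sum_{j\in I_m}e_j.
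$$
Then $\sum a_m=\infty$. Split $\{0,1,2,\dots\}$ into consecutive intervals $W_1,W_2,\dots$ of lengths $N_j:=\lfloor1/(4\lambda_j)\rfloor$. We have
$$
N_j\ge\frac1{8\lambda_j},\qquad N_1+\dots+N_j\le\frac1{2\lambda_j}. \tag{6.1}
$$
Let $u^0:=a_1y_1$. For $k\in W_j$ with $j\in I_m$, define
$$
u^{k+1}:=(I-A)u^k+p^k,\qquad p^k:=\frac{a_{m+1}}{MN_j}\,(y_{m+1}+\omega_me_0),\qquad\omega_m\in\{-1,1\}.
$$
Over the intervals belonging to $I_m$, the coordinate $\langle u^k,e_0\rangle$ changes monotonically by $\omega_ma_{m+1}$. Choose the signs as in Lemma 4.3, so that this coordinate is bounded and divergent.

We check the adaptive rule. For $j\in I_m$, the coordinate $u_j^k:=\langle u^k,e_j\rangle$ receives nonnegative inputs of total size $a_m$, all by the start of $W_j$. At each step it is multiplied by $1-\lambda_j$. Hence, by (6.1),
$$
u_j^k\ge(1-\lambda_j)^ka_m\ge a_m/2\quad\text{for }k\in W_j.
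$$
For these $k$ we have $p^k\perp e_j$, and therefore
$$
r_k\ge\gamma_k:=\frac{\lambda_ja_m}2,\qquad\|p^k\|\le\frac{8\lambda_ja_m\sqrt{M+1}}M\le16\sqrt{\frac2M}\,\gamma_k.
$$
The numbers $\varepsilon_k:=256\gamma_k^2/M$ are nonincreasing and satisfy $\frac12\|p^k\|^2\le\varepsilon_k\le\kappa r_k^2$. With $v^k=(I-A)u^k$, the point $u^{k+1}$ minimizes $g-\langle v^k,\cdot\rangle$ up to $\frac12\|p^k\|^2$. Thus we have a run.

It remains to bound it in $X$. Each coordinate satisfies $0\le u_i^k\le b_i$ for $i\ge1$. Let $k\in W_j$ with $j\in I_m$. Then $u_i^k=0$ for $i>(m+1)M$. For $1\le i<j$, the coordinate has received no input since the start of $W_{j-1}$, so
$$
u_i^k\le b_i(1-\lambda_i)^{N_{j-1}}\le b_i\exp(-2^{j-1-i}/8).
$$
Consequently
$$
\|u^k\|_X\le|\langle u^k,e_0\rangle|\,\|e_0\|_X+2M+\sum_{l\ge0}\exp(-2^l/8),
$$
which is bounded. $\square$

Exact DCA for the same decomposition produces $(I-A/\mu)^ku^0$, which converges strongly by the spectral theorem. The divergence is thus caused entirely by the inexact solution of the subproblems.

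**Theorem 6.2.** *Let $X$ be an infinite-dimensional Hilbert space, and let $s_1\ge s_2\ge\cdots$ be the singular values of its compact embedding into $\mathcal H$.*

**(i)** *If $\sum s_j<\infty$, then under (Q) every $X$-bounded run satisfies $\sum r_k<\infty$. Every such run with (E) has finite length and converges strongly to a critical point.*

**(ii)** *If $\sum s_j=\infty$, there is a nonnegative quadratic form $f$, with DC components $g=\frac12\|\cdot\|^2$ and $h=g-f$, having the following property. For every $\kappa\in(0,1/32]$, some $X$-bounded run with $w^k=u^k$, $v^k=\nabla h(u^k)$, and $\varepsilon_k\le\kappa r_k^2$ does not converge weakly.*

*In particular, let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, $\mathcal H=L^2(\Omega)$, and $X=H^s(\Omega)$. Then (i) applies if $s>n$, and (ii) applies if $0<s\le n$.*

**Proof.** By the Schmidt decomposition, $X$ has an orthonormal basis $\{x_j\}$ that is orthogonal in $\mathcal H$ with $\|x_j\|=s_j$, and $d_j=s_{j+1}$; see [16, Chapter IV]. So (i) follows from Theorems 4.4 and 5.2.

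For (ii), apply Lemma 6.1 with $\mu=1$ and
$$
e_j:=\frac{x_{j+1}}{s_{j+1}},\qquad b_j:=s_{j+1},\qquad A:=\sum_{j\ge1}2^{-j-2}\langle\cdot,e_j\rangle e_j.
$$

The last assertion follows from the classical estimate $s_j\asymp j^{-s/n}$ for $H^s(\Omega)\subset L^2(\Omega)$. This is in [6, Section 3.3] for smooth domains and passes to Lipschitz domains by extension and restriction. $\square$

Since $H^1(\Omega)\subset BV(\Omega)$, neither of the bounds suggested in [10, Remark 4.5] guarantees convergence, for any $n$. The failure occurs in an ordinary tracking problem.

**Example 6.3.** Let $B_R\subset\mathbb R^2$ be the disk of radius $R$ about the origin, and let $\mathcal H=L^2(B_1)$. For $u\in\mathcal H$ extended by zero, let $y(u)\in H_0^1(B_3)$ solve $-\Delta y=u$. Consider
$$
f(u):=\tfrac12\|y(u)\|_{L^2(B_3\setminus B_2)}^2=\tfrac12\langle Au,u\rangle.
$$
In polar coordinates, the control $u=r^j\cos j\vartheta$ with $j\ge1$ produces
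$$
y(u)=\frac{r^{-j}-9^{-j}r^j}{4j(j+1)}\cos j\vartheta\quad\text{for }r\ge1.
$$
The adjoint state has the same angular dependence and is harmonic in $B_2$. Its restriction $Au$ to $B_1$ is thus a multiple of $u$, with eigenvalue
$$
\lambda_j=\frac{2f(u)}{\|u\|^2}=\frac1{8(j+1)}\int_2^3r^{1-2j}\Big(\frac{1-(r/3)^{2j}}j\Big)^2dr.
$$
Since $(1-t^j)/j$ is nonincreasing in $j$ for $t\in[0,1]$, we have $\lambda_{j+1}\le\lambda_j/4$.

The normalized eigenfunctions satisfy $\|e_j\|_{H^1}^2=1+2j(j+1)$ and $\|e_j\|_{L^\infty}^2=(2j+2)/\pi$. The radial control $2r^2-1$ has mean zero, so its state vanishes outside $B_1$; normalize it to obtain $e_0$. Lemma 6.1 now applies with $X=H^1\cap L^\infty$, equipped with the larger of the two norms, and $b_j=1/(3j)$. It gives a run bounded in $H^1$ that does not converge weakly.

After scaling, this run obeys any prescribed bounds $\beta_1\le u\le\beta_2$ with $\beta_1<0<\beta_2$. It remains a run when the indicator of these bounds is added to $g$.

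Our last example shows that the finiteness of the number of constraints in (Q) is essential. The use of successively delayed switches is reminiscent of [14].

**Example 6.4.** Let $X$ be *any* infinite-dimensional Banach space compactly embedded in $\mathcal H$. Take orthonormal vectors $e_0,e_j,e_j'\in X$, $j\ge1$. Choose numbers $0<\delta_{j+1}\le\delta_j/2\le1/4$ with $\sum\delta_j(\|e_j\|_X+\|e_j'\|_X)<\infty$. The box
$$
D:=\Big\{te_0+\sum_{j\ge1}\delta_j(\zeta_je_j+\eta_je_j')\ \Big|\ t,\zeta_j,\eta_j\in[0,1]\Big\}
$$
is bounded in $X$. Choose integers $T_0=0$ and $T_j\ge2T_{j-1}+9+16\delta_j^{-2}$. Regard $t,\zeta_j,\eta_j$ as linear functionals on $\mathcal H$, and put
$$
q:=\frac18\sum_{j\ge1}\delta_j^2\Big[\zeta_j\big(2+(-1)^jt\big)+6(1-\zeta_j)\eta_j+\frac{4\eta_j}{T_j}\Big].
$$
This is a quadratic function whose Hessian has norm less than $1$.

Let $g$ be $\frac12\|\cdot\|^2$ plus the indicator of $D$, and let $h:=\frac12\|\cdot\|^2-q$. Exact DCA subtracts from $t$, $\zeta_j$, and $\eta_j$ the respective amounts
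$$
\frac18\sum_l(-1)^l\delta_l^2\zeta_l,\qquad\frac{2+(-1)^jt-6\eta_j}8,\qquad\frac34(1-\zeta_j)+\frac1{2T_j},
$$
and then projects each coordinate onto $[0,1]$.

Start from $t=0$ and $\zeta_j=\eta_j=1$. By induction, $\zeta_j=1$ and $\eta_j=1-k/(2T_j)$ for $k\le T_j$. Further, $\eta_j=0$ for $k\ge2T_j$, and hence $\zeta_j=0$ for $k\ge2T_j+8$.

For $2T_{j-1}+8\le k\le T_j$, the amount subtracted from $t$ therefore has sign $(-1)^j$ and modulus at least $\delta_j^2/16$. So at $k=T_j$ we have $t=1$ for odd $j$ and $t=0$ for even $j$. The exact iterates are $X$-bounded and do not converge weakly.

## 7 Concluding Remarks and Future Research

For quadratic-polyhedral DC problems, we have identified the compact embeddings under which I-ADCA needs no Polyak–Łojasiewicz assumption. Condition (W1) characterizes summability of the DC steps, and (W2) characterizes convergence under (E). For Hilbert spaces $X$ both reduce to nuclearity, and this threshold remains sharp without extrapolation and for every positive relative tolerance.

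Several questions are not settled here. One is whether (W1) and (W2) differ for some Banach space. Another is the exact criterion for general Banach spaces when only $w^k=u^k$ is allowed; there we have shown only that (W2) is sufficient. Nesterov's extrapolation without restarts, safeguarded as in (1.1), is covered by Theorem 4.4, but we have not shown that it satisfies (E). Finally, the $L^{1-2}$ control problem of [10] lies outside (Q). Example 6.4 indicates that a convergence theory for infinitely many bound constraints must use more than the regularity of the iterates.
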